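# Best-Case Model Risk of the Sample Mean-Variance Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stefanovits, Schubiger and Wüthrich measure model risk by the expected gap between the in-sample and out-of-sample utility of an optimized portfolio. Within their normal variance mixture model, Gaussian returns make this gap smallest. We ask how small it can be for general i.i.d. returns. We consider the unconstrained sample mean-variance portfolio with $n$ assets, $m$ observations, $n/m\to c\in(0,1)$ and limiting maximal Sharpe ratio $\theta>0$. Assuming only finite variances and an invertible sample covariance matrix, we prove that some sequence of return distributions has vanishing model risk if and only if $c\le\theta^2/(1+\theta^2)$. We then determine the infimum of the limiting model risk in closed form under two regularity conditions: distinct standardized observations are nearly orthogonal, and the smallest standardized sample eigenvalue stays away from zero. Mixtures of at most six Gaussian distributions approach the infimum, which is strictly below the Gaussian value.

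**Keywords:** portfolio optimization; model risk; estimation uncertainty; lower bounds; regime mixtures

## 1. Introduction

An investor who follows Markowitz [1] solves

$$\text{maximize } U(w)=\mu'w-\kappa w'\Sigma w\ \text{ over } w\in\mathbb R^n,$$

where $\mu$ and $\Sigma$ are the mean and covariance matrix of the returns and $\kappa>0$ is the risk aversion. In practice he inserts estimates computed from $m$ observations, which gives a utility function $\hat U$ and a portfolio $\hat w$. Stefanovits *et al.* [2] quantify the resulting model risk by

$$L=E[\hat U(\hat w)-U(\hat w)].$$

They give two lower bounds. The first is $L\ge0$, for any unbiased utility estimator and known constraints ([2], Proposition 1). The second is that $L$ is at least its Gaussian value when the observations are normal up to a common random variance factor ([2], Corollary 2). The two bounds are far apart when $n$ is comparable to $m$.

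The purpose of this paper is to locate the best lower bound when only the maximal Sharpe ratio $\theta=(\mu'\Sigma^{-1}\mu)^{1/2}$ is prescribed. We first recall what is known.

One line of work computes the effect of estimation in specific models. Kan and Zhou [3] evaluate the loss function of Jorion [4] for Gaussian returns. Bai *et al.* [5] show that the optimal return is overpredicted in high dimensions when returns are linear in independent components. El Karoui [6,7] and Kan and Lassance [8] treat elliptical returns and find that fat tails aggravate the problem. In these models the sample portfolio is inconsistent when $n/m\to c>0$, and the Gaussian case appears as the optimistic benchmark.

A second line of work gives inequalities for general distributions. Maller *et al.* [9] show that the sample maximal Sharpe ratio is biased upwards. Closest in spirit to our question is Mourtada [10]. He uses leverage scores to prove that Gaussian design is almost the most favourable one for well-specified least squares. The mean-variance portfolio is also a least squares solution, see Britten-Jones [11]. However, the residual of that regression is a function of the regressors, so the bound of [10] does not apply. Recently, Wang and Zhou [12] proved that the off-diagonal entries of the hat matrix of an i.i.d. sample have non-negative mean; see also Li *et al.* [13]. We use their positivity argument.

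We obtain the following results for i.i.d. returns with finite variances and an invertible sample covariance matrix, as $n/m\to c\in(0,1)$ with $\theta>0$.

First, the Gaussian bound of [2] does not extend to general distributions. If $c<c_*=\theta^2/(1+\theta^2)$, there are mixtures of two Gaussian distributions for which $L\to0$. The unadjusted sample portfolio is then consistent with proportionally many assets. If $c>c_*$, no sequence of distributions has this property.

Secondly, we find the exact infimum of the limiting model risk under the conditions (R1) and (R2) of Section 2. With $T=1/(1-c)$ and $D=(T-1-\theta^2)_+$, it equals

$$\frac1{4\kappa}\left(D+\frac{D^2}{\theta^2}-\frac{(2D-T\theta^2)_+^2}{4\theta^2(1+T\theta^2)}\right).$$

The lower bound is the main result. Its proof uses leave-one-out resolvent identities, which are standard in random matrix theory and are usually combined with concentration of quadratic forms, see e.g., Louart [14]. We assume no such concentration, no symmetry and no moments beyond the second. Without (R1) and (R2) we prove a weaker bound, which still gives the exact threshold and the exact term $D$.

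**Organization of the paper.** Section 2 fixes the setting. Section 3 contains the lower bounds, Proposition 1 and Theorem 2. In Section 4 we construct the extremal distributions and deduce the exact infimum and the threshold. Section 5 evaluates the formulas. All proofs are in the Appendix.

## 2. General Definitions

Let $R_1,\dots,R_m$ be i.i.d. random vectors in $\mathbb R^n$, $m>n$, with mean $\mu$ and positive definite covariance matrix $\Sigma$. Throughout, we assume that every affine hyperplane has probability zero. Equivalently, the second of the estimators

$$\hat\mu=\frac1m\sum_{i=1}^mR_i,\qquad\hat\Sigma=\frac1{m-1}\sum_{i=1}^m(R_i-\hat\mu)(R_i-\hat\mu)'$$

is almost surely invertible. The maximizer of $\hat U(w)=\hat\mu'w-\kappa w'\hat\Sigma w$ is $\hat w=\hat\Sigma^{-1}\hat\mu/(2\kappa)$.

Set $\theta_m^2=\mu'\Sigma^{-1}\mu$ and $\hat\theta^2=\hat\mu'\hat\Sigma^{-1}\hat\mu$. Completing the square gives

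$$4\kappa L=B+J,\qquad B=E[\hat\theta^2]-\theta_m^2,\qquad J=E\big|\Sigma^{1/2}(\hat\Sigma^{-1}\hat\mu-\Sigma^{-1}\mu)\big|^2.\tag{1}$$

Here $B$ is the bias of the in-sample squared Sharpe ratio. The quantity $J/(4\kappa)=\max U-E[U(\hat w)]$ is the loss function of [3,4]. Both may be infinite.

A *sequence of type* $(c,\theta)$ consists of a dimension $n$ and a return distribution for each large $m$, such that $n/m\to c\in(0,1)$ and $\theta_m\to\theta\in(0,\infty)$. We write

$$T=\frac1{1-c},\qquad c_*=\frac{\theta^2}{1+\theta^2},\qquad D=(T-1-\theta^2)_+=T(1+\theta^2)(c-c_*)_+ .$$

For Gaussian returns, [2] (Remark 8 and the proof of Theorem 2) gives

$$B\to cT(1+\theta^2),\qquad4\kappa L\to cT+cT^3+(T^3-T)\theta^2.\tag{2}$$

Let $x_i=\Sigma^{-1/2}(R_i-\mu)$ and $z_i=(1,x_i')'$, so that $E[z_iz_i']=I$. We call a sequence *regular* if

- **(R1)** $mP[|x_1'x_2|>\delta m]\to0$ for every $\delta>0$; and
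- **(R2)** $P[\lambda_{\min}(m^{-1}\sum_iz_iz_i')\ge\eta]\to1$ for some $\eta>0$.

**Remark 1.** The variable $(x_1'x_2)^2/n$ always has mean one, and (R1) holds whenever it is uniformly integrable. Both conditions hold for $x_i=\sqrt{W_i}Z_i$, where the $Z_i$ are standard Gaussian and the $W_i>0$ are i.i.d., independent of the $Z_i$, with a fixed law of mean one (see Appendix 2). This covers i.i.d. Gaussian and Student-$t$ returns.

## 3. Lower Bounds on the Loss Function

We begin with a finite-sample bound that needs no regularity (see Appendix 1.1).

**Proposition 1.** *For $b\in\mathbb R^n$ let $Q_b$ be the quantile function of $(1-b'R_1)^2$. Then*

$$1+\frac m{m-1}E[\hat\theta^2]\ge\left(\int_{n/m}^1Q_b(u)\,du\right)^{-1}.\tag{3}$$

*Moreover,*

$$B\ge\left(\frac{(m-1)n}{m(m-n)}-\theta_m^2\right)_+\qquad\text{and}\qquad J\ge\frac{B^2}{\theta_m^2+n/m}.\tag{4}$$

The case $b=0$ of (3) follows directly from [12], Lemma 4.2, and Jensen's inequality. We need general $b$ to describe the distributions with vanishing model risk.

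By (4), every sequence of type $(c,\theta)$ satisfies

$$\liminf B\ge D,\qquad\liminf J\ge\frac{D^2}{\theta^2+c}.\tag{5}$$

The first inequality will turn out to be sharp. To improve the second, define

$$J^*=\min_{r\ge0}\left\{\frac{(D-r)^2}{\theta^2}+Tr(1+r)\right\}=\frac{D^2}{\theta^2}-\frac{(2D-T\theta^2)_+^2}{4\theta^2(1+T\theta^2)}.\tag{6}$$

The minimum is attained at

$$r^*=\frac{(2D-T\theta^2)_+}{2(1+T\theta^2)}.$$

We have the following result (see Appendix 1.2).

**Theorem 2.** *Every regular sequence of type $(c,\theta)$ satisfies $\liminf J\ge J^*$, and hence*

$$\liminf4\kappa L\ge D+J^*.$$

**Remark 2.** Formula (6) is a trade-off between bias and variance. In the limit, the portfolio $\hat\Sigma^{-1}\hat\mu$ has expected in-sample return at least $T-1$, whereas its population counterpart earns $\theta^2$. If it earns $T-1-r$ out of sample, its squared bias is at least $(D-r)^2/\theta^2$. The proof shows that the unearned part $r$ costs a variance of at least $Tr(1+r)$.

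## 4. Distributions with Least Model Risk

**Example 1.** Choose $p\in[c_*,1)$ and write $c=c_0+c_1$ with $0<c_1<p$ and $0\le c_0<1-p$. Set

$$n_0=\lfloor c_0m\rfloor,\qquad n_1=n-1-n_0,\qquad\sigma^2=\frac{p^2}{\theta^2}-p(1-p).$$

The condition $p\ge c_*$ ensures $\sigma^2\ge0$. Take the following independent variables:

- (i) a regime indicator $Y\sim\text{Bernoulli}(p)$;
- (ii) a jump $\Delta$, equal to $\pm\sigma e^{m/2}$ with probability $e^{-m}/2$ each and to zero otherwise;
- (iii) standard Gaussian vectors $Z^{(0)}\in\mathbb R^{n_0}$, $Z^{(1)}\in\mathbb R^{n_1}$ and $Z\in\mathbb R^n$.

The observations are independent copies of

$$R=\begin{pmatrix}Y+\Delta\\ YZ^{(1)}/\sqrt p\\ (1-Y)Z^{(0)}/\sqrt{1-p}\end{pmatrix}+\frac1mZ.\tag{7}$$

This is a mixture of at most six non-degenerate Gaussian distributions, and of two if $p=c_*$. We have $\mu=(p,0,\dots,0)'$ and $\Sigma=\operatorname{diag}(p^2/\theta^2,1,\dots,1)+m^{-2}I$. Hence the sequence has type $(c,\theta)$.

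Only the first asset is worth holding. The mean-variance portfolio is proportional to the coefficients in the regression of the constant $1$ on the returns. In regime $Y=1$ the first asset already fits this constant. The $n_1$ assets that move only in that regime therefore find no residual to overfit. The jump adds variance that the sample almost never sees, and this allows $p>c_*$ at the given Sharpe ratio.

The limits are explicit (see Appendix 1.3).

**Theorem 3.** *The sequence of Example 1 is regular. With $T_1=1/(1-p-c_0)$,*

$$B\to T_1-1-\theta^2,\qquad J\to\frac{(T_1p-\theta^2)^2}{\theta^2}+T_1^3(1-p)c_0.$$

Optimizing the parameters matches the lower bounds (see Appendix 1.4).

**Corollary 1.** *Fix $c\in(0,1)$ and $\theta>0$.*

*(i) Over all sequences of type $(c,\theta)$, the infimum of $\liminf B$ is $D$.*

*(ii) Over regular sequences of type $(c,\theta)$, the infimum of $\liminf J$ is $J^*$, and the infimum of $\liminf4\kappa L$ is $D+J^*$. The latter is strictly below the Gaussian limit in (2).*

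The threshold requires no regularity (see Appendix 1.5). Let

$$M=1-\mu'\Sigma^{-1}(R_1-\mu)$$

be the minimum variance discount factor of Hansen and Jagannathan [15], normalized to have mean one.

**Corollary 2.** *The following are equivalent:*

*(i) $c\le\theta^2/(1+\theta^2)$;*

*(ii) some sequence of type $(c,\theta)$ has $L\to0$;*

*(iii) some sequence of type $(c,\theta)$ has $J\to0$.*

*Every sequence as in (ii) or (iii) satisfies $\liminf P[|M|\le\delta]\ge c$ for all $\delta>0$.*

Thus the main feature of Example 1 is unavoidable: model risk can vanish only if the discount factor is nearly zero with limiting probability at least $c$.

**Remark 3.** We observe the following.

- (i) There are three phases. For $c\le c_*$ the infimum is zero. For $c_*<c\le\frac32c_*$ we have $r^*=0$, and the least loss $J^*=D^2/\theta^2$ is pure bias. For $c>\frac32c_*$ both bias and variance contribute.
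- (ii) As $\theta\to0$, $D+J^*$ tends to the Gaussian value $cT+cT^3$. The Gaussian bound of [2] thus extends to all regular sequences in the limit of a vanishing Sharpe ratio, and for no fixed $\theta>0$.
- (iii) We do not know whether Theorem 2 holds without (R1) and (R2). Over all sequences, our results place the infimum of $\liminf J$ between $D^2/(\theta^2+c)$ and $J^*$.

## 5. Case Study

Table 1 evaluates the limits at $c=1/2$, the ratio in the equity study of [2].

**Table 1.** Limiting values of $4\kappa L$ for $c=1/2$.

| $\theta^2$ | 0.01 | 0.10 | 0.25 | 0.50 | 0.75 | 1.00 |
|---|---|---|---|---|---|---|
| Gaussian value (2) | 5.06 | 5.60 | 6.50 | 8.00 | 9.50 | 11.00 |
| Infimum over regular sequences | 4.84 | 3.67 | 2.33 | 1.00 | 0.33 | 0 |
| Bound (5) for all sequences | 2.91 | 2.25 | 1.50 | 0.75 | 0.30 | 0 |

The Gaussian value increases with the Sharpe ratio, while the infimum decreases to zero. Example 1 is an extremal construction and is not proposed as a market model. For applications the first column is the most relevant one. When the per-period Sharpe ratio is small, no regular sequence improves much on the Gaussian value, whatever its skewness, tails or cross-sectional dependence.

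## Appendix

## 1. Proofs

We use the notation and the lemmas of Appendix 2. The vector $e_0$ is the first standard basis vector of $\mathbb R^{n+1}$, and $\|\cdot\|$ is the operator norm. Replacing $R_i$ by $\Sigma^{-1/2}R_i$ changes neither $B$, $J$, $\theta_m$ nor regularity. In Appendices 1.1 and 1.2 we therefore take $\Sigma=I$.

### 1.1. Proof of Proposition 1

Put $\phi_i=1-b'R_i$ and apply Lemma 5 to the vectors $R_i$. By (iii),

$$H_{12}=\sqrt{\varsigma_1\varsigma_2}\sum_{k\ge0}\rho^{2k+1},$$

and the partial sums are bounded by $|H_{12}|\le1$. Part (iv) and dominated convergence give $E[H_{12}\phi_1\phi_2]\ge0$. Letting $t\to0$, the same holds when $H$ is the orthogonal projection onto the column space of the data matrix.

For this projection $E[s_1]=1-n/m$ and $(I-H)\phi=(I-H)\mathbf 1$. By Lemma 4,

$$E[1/\hat\tau]=\frac1mE[\phi'(I-H)\phi]\le E[s_1\phi_1^2]\le\int_{n/m}^1Q_b(u)\,du.$$

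The last step follows from $s_1\phi_1^2\le\lambda s_1+(\phi_1^2-\lambda)_+$ with $\lambda=Q_b(n/m)$. Jensen's inequality gives (3).

Taking expectations in $\hat\theta^2\ge2\hat\mu'\mu-\mu'\hat\Sigma\mu$ shows $B\ge0$. Together with the case $b=0$ of (3), this is the first part of (4). For the second part assume $J<\infty$. Then $B=E[\hat\mu'(\hat\Sigma^{-1}\hat\mu-\mu)]$ and $E|\hat\mu|^2=\theta_m^2+n/m$, so the Cauchy–Schwarz inequality applies. □

### 1.2. Proof of Theorem 2

We may assume $D>0$. Fix $t\in(0,1)$ and apply Lemma 5 to $z_i=(1,x_i')'$.

We use the following conventions. The symbol $o(1)$ refers to $m\to\infty$ at fixed $t$. "Bounded" means bounded by a deterministic constant that may depend on $t$ but not on $m$. The constants $C$ depend only on $\eta$ and $\theta$. We write $\varepsilon$ for any quantity with $|\varepsilon|\le Ct+o(1)$.

**Step 1: Regularization.** Let $a$ be a unit eigenvector for the smallest eigenvalue of $A-z_1z_1'/m$, chosen as a function of $z_2,\dots,z_m$. That eigenvalue is at least $\lambda_{\min}(A)-(a'z_1)^2/m$, and $E(a'z_1)^2=1$. Since $\|G_1\|\le1/t$, condition (R2) gives

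$$E\|G\|\le E\|G_1\|\le2/\eta+o(1).\tag{A1}$$

Let $y=(1,-\mu')'$ and $\Pi=I-e_0e_0'$. Define

$$\gamma=E[Gy],\qquad\nu=e_0'\gamma,\qquad\tau=y'\gamma,\qquad V=E|\Pi(Gy-\gamma)|^2.$$

By (A1), $|\gamma|\le C+o(1)$.

After the change of coordinates from $(1,R_i')'$ to $z_i$, Lemma 4 reads $A^{-1}y=(\hat\tau-\mu'v,-v')'$. Hence $|\Pi(A^{-1}y-y)|=|v-\mu|$. On the event in (R2),

$$|A^{-1}y|\le C,\qquad|Gy-A^{-1}y|\le Ct,\qquad|v-\hat\Sigma^{-1}\hat\mu|\le C/m.$$

Off that event $Gy$ is still bounded. Therefore $J\ge E|\Pi(Gy-y)|^2-\varepsilon$. Since $|\Pi y|=\theta_m$ and $y'\Pi(\gamma-y)=\tau-\nu-\theta_m^2$, we get

$$J\ge\frac{(\tau-\nu-\theta_m^2)^2}{\theta_m^2}+V-\varepsilon.\tag{A2}$$

**Step 2: The leverage of an observation is asymptotically a function of that observation.** We first show

$$\omega_m:=(m-1)E[\rho^4s_2]\to0.\tag{A3}$$

By Lemma 5(ii), $\sum_{j\ne1}H_{1j}^2/s_1\le1$. With (iii) and exchangeability this yields

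$$(m-1)E[\rho^2s_2\mid z_1]\le1,\qquad(m-1)E[\rho^2s_1\mid z_2]\le1.$$

Take $K<K'$. The event $\{|z_1|^2>Km\}$ has probability at most $1/K$, so it contributes at most $1/K$ to $\omega_m$. On its complement $s_2\le1\le(1+K/t)s_1$. Hence the event $\{|z_1|^2\le Km,\ |z_2|^2>K'm\}$ contributes at most $(1+K/t)/K'$.

For the remaining event put $\tilde z_i=z_i1_{\{|z_i|^2\le K'm\}}$ and $\mathcal T=E[\tilde z_1^{\otimes4}]$. Its contribution is at most

$$m^{-3}E(\tilde z_1'G_{12}\tilde z_2)^4=m^{-3}E\langle\mathcal T,G_{12}^{\otimes4}\mathcal T\rangle\le t^{-4}m^{-3}|\mathcal T|^2=t^{-4}m^{-3}E(\tilde z_1'\tilde z_2)^4.$$

Because $E(z_1'z_2)^2=n+1\le m$, the last expression is at most

$$t^{-4}\big(\delta^2+K'^4\,mP[|z_1'z_2|>\delta m]\big)$$

for every $\delta>0$. Apply (R1), and then let $\delta\to0$, $K'\to\infty$ and $K\to\infty$ in this order. This proves (A3).

The Efron–Stein inequality, applied conditionally on $z_1$, now gives

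$$E\big(s_1-E[s_1\mid z_1]\big)^2\le(m-1)E(s_1-\varsigma_1)^2=(m-1)E[\rho^4s_1^2]\le\omega_m.$$

As a function of $t$, $s_1$ has derivative $\beta_1$ and second derivative of modulus at most $2/t^2$. So $\beta_1$ is within $\delta/t^2$ of the difference quotient of $s_1$ over $[t,t+\delta]$. The preceding argument works for every regularization parameter, and therefore also $\beta_1-E[\beta_1\mid z_1]\to0$ in $L^2$.

We obtain the following averaging rule. Let $\alpha$ be $s_1$ or $\beta_1$, let $\psi$ be a bounded function, and let $\xi_1$ be a bounded random vector depending only on $z_2,\dots,z_m$. Then

$$E[\alpha\,\psi(z_1)\,z_1'\xi_1]=E[\alpha\,\psi(z_1)z_1]'E[\xi_1]+o(1).\tag{A4}$$

Indeed, the difference equals $E[(\alpha-E[\alpha\mid z_1])\,\psi(z_1)\,z_1'(\xi_1-E\xi_1)]$. It tends to zero by the Cauchy–Schwarz inequality and $E[z_1z_1']=I$. The error is uniform over $\psi$ and $\xi_1$ with given bounds.

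**Step 3: A test vector.** Define

$$N_i=z_i'\gamma,\qquad\phi_i=\min\{(N_i)_+,1/t\}.$$

Then $\phi_iN_i\ge\phi_i^2$ and $\phi_i\ge N_i-tN_i^2$. Put

$$f=\frac1m\sum_i\phi_iz_i,\qquad q=E[s_1\phi_1z_1],\qquad\zeta=G(f-q),$$

and note that $|q|\le1/t$.

Each of $Gy$, $Gq$, $Gf$ and $\zeta$ has the form

$$\xi=G\Big(\frac1m\sum_i\psi(z_i)z_i+w\Big),$$

with $\psi$ bounded and $w$ bounded and deterministic. Let $\xi_1$ be the same expression with $G_1$ in place of $G$ and without the term $i=1$. Both vectors are bounded, because $\|GAG\|\le1/t$ and the same holds with the first observation removed. Multiplying by $A+tI$ verifies

$$\xi-\xi_1=\frac1mGz_1\big(\psi(z_1)-z_1'\xi_1\big).\tag{A5}$$

Since $|Gz_1|^2\le m/t$, it follows that $E|\xi-\xi_1|^2=o(1)$. By exchangeability $E[Gf]=E[s_1\phi_1G_1z_1]$. Applying (A4) to $G_1a$, uniformly over unit vectors $a$, we obtain

$$|E[Gf]-E[G]q|=|E\zeta|=o(1).\tag{A6}$$

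We claim that

$$E[s_1]=\frac1T+\varepsilon,\quad E[\phi_1]\ge\nu-\varepsilon,\quad E[s_1\phi_1]\ge1-\varepsilon,\quad E[s_1\phi_1^2]\le\tau+o(1).\tag{A7}$$

The first relation follows from $\sum_ih_i=n+1-t\operatorname{tr}G$ and (A1). The second follows from $E[N_1]=\nu$ and $E[N_1^2]=|\gamma|^2$. For the third, (A4) and $m^{-1}\sum_iz_i=Ae_0$ give

$$E[s_1N_1]=E[s_1z_1'G_1y]+o(1)=E[e_0'AGy]+o(1)=1-t\nu+o(1),$$

and we again use $\phi_1\ge N_1-tN_1^2$.

For the fourth, take $\xi=Gf$. By (A5), $z_1'\xi=h_1\phi_1+s_1z_1'\xi_1$. Since $H\preceq I$, Equations (A4) and (A6) give

$$E[\phi_1^2]\ge E[f'Gf]=E[\phi_1z_1'\xi]=E[h_1\phi_1^2]+q'E[G]q+o(1).$$

Thus $q'E[G]q\le E[s_1\phi_1^2]+o(1)$. Also $q'E[G]y=E[s_1\phi_1N_1]\ge E[s_1\phi_1^2]$. Since $E[G]$ is positive definite,

$$\tau=y'E[G]y\ge2q'E[G]y-q'E[G]q\ge E[s_1\phi_1^2]-o(1).$$

This completes the proof of (A7).

Next let $\xi$ be any vector of the above form, and let $a$ be bounded and deterministic. By exchangeability and (A5),

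$$E[(\xi-a)'\Pi Gf]=E[s_1\phi_1z_1'G_1\Pi(\xi_1-a)]+E\Big[\phi_1\big(\psi(z_1)-z_1'\xi_1\big)\frac{|\Pi Gz_1|^2}m\Big].$$

By (A4), the first term is $E[(G_1q)'\Pi(\xi_1-a)]+o(1)$. By (A5), this equals $E[(\xi-a)'\Pi Gq]+o(1)$.

In the second term we may replace $|\Pi Gz_1|^2/m$ by $\beta_1$. Their difference $(e_0'Gz_1)^2/m$ is at most $1/t$ and has mean at most $1/(mt^2)$, so it tends to zero in $L^2$. Using (A4) once more,

$$E[(\xi-a)'\Pi\zeta]=E\big[\beta_1\phi_1\big(\psi(z_1)-z_1'E\xi\big)\big]+o(1).$$

The choices $(\xi,a)=(\zeta,0)$ and $(\xi,a)=(Gy,\gamma)$ give, with (A6),

$$E|\Pi\zeta|^2=E[\beta_1\phi_1^2]+o(1),\qquad E[(Gy-\gamma)'\Pi\zeta]=-E[\beta_1\phi_1N_1]+o(1).$$

Expanding $E|\Pi(Gy-\gamma+\zeta)|^2\ge0$, we conclude that

$$V\ge E[\beta_1\phi_1^2]-o(1).\tag{A8}$$

**Step 4: Exchanging two observations.** We have $Gz_1-G_2z_1=-m^{-1}Gz_2\,(z_2'G_2z_1)$. The vector $z_2$ is independent of $G_2z_1$, and $|G_2z_1|^2\le m/t$. Hence $m^{-1}E|Gz_1-G_2z_1|^2\le1/(mt^2)$. Using this independence again, and $G_2z_1=\varsigma_1G_{12}z_1$,

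$$E[\beta_1\phi_1^2]+o(1)=\frac1mE[\phi_1^2(z_2'G_2z_1)^2]=mE\Big[\rho^2\phi_1^2\frac{\varsigma_1}{\varsigma_2}\Big]\ge(m-1)E[\rho^2\phi_1\phi_2].$$

In the last step we averaged over the interchange of the indices $1$ and $2$ and used the inequality of arithmetic and geometric means.

Fix $u>0$. Lemma 5(iv), with $\psi_i=\phi_i-u\varsigma_i$, gives

$$E[\rho^2\phi_1\phi_2]\ge2uE[\rho^2\phi_1\varsigma_2]-u^2E[\rho^2\varsigma_1\varsigma_2].$$

By Lemma 5(ii) and (iii),

$$(m-1)E[\rho^2\varsigma_1\varsigma_2]\le(m-1)E[H_{12}^2]\le E[h_1s_1],$$

$$(m-1)E[\rho^2\phi_1\varsigma_2]\ge E\big[\phi_1(h_1-t\beta_1/s_1)\big]-\omega_m/t.$$

By Lemma 5(i) and (A1), $E[\phi_1t\beta_1/s_1]\le tE[\phi_1]\,E\|G_1\|=\varepsilon$. Together with (A3) and (A8), this yields

$$V\ge E[2uh_1\phi_1-u^2h_1s_1]-(1+u)\varepsilon.\tag{A9}$$

**Step 5: A scalar inequality.** For $a\ge0$ we have $a^4-3a^2+2a=a(a-1)^2(a+2)\ge0$. Let $\phi\ge0$, $s\in[0,1]$ and $\ell>0$. Taking $a=\sqrt{\phi/\ell}$ shows

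$$\ell\phi+u^2s^2\ge2us\sqrt{\ell\phi}\ge us(3\phi-\phi^2/\ell).$$

This rearranges to

$$2u(1-s)\phi-u^2(1-s)s\ge(2u-\ell)\phi-u^2s+us\phi-us\phi^2/\ell.\tag{A10}$$

Pass to a subsequence along which $J$ tends to its lower limit $J_\infty$, which we may assume finite. For each $t$ take a limit point of $(\tau,\nu,V)$ as $m\to\infty$. By (A1) and (A2) these points are bounded uniformly in $t$. Take a limit point of them as $t\to0$, and denote it again by $(\tau,\nu,V)$. All terms $\varepsilon$ disappear in this double limit.

From (A7) and $E[s_1(\phi_1-T)^2]\ge0$ we get $\tau\ge T$. From (A7), (A9) and (A10) we get, whenever $2u\ge\ell>0$,

$$V\ge(2u-\ell)\nu-u^2/T+u(1-\tau/\ell).\tag{A11}$$

Set $r=T-1-(\tau-\nu)$. Then (A2) becomes

$$J_\infty\ge\frac{(D-r)^2}{\theta^2}+V.$$

If $r<0$, this is at least $D^2/\theta^2\ge J^*$. If $r\ge0$, then $\tau\ge T$ implies

$$\nu\ge1+r,\qquad T\nu-\tau=(T-1)(\nu-1)+r\ge Tr.$$

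So $u=T\nu$ and $\ell=\tau$ are admissible in (A11), and they give

$$V\ge\nu(T\nu-\tau)\ge Tr(1+r).$$

By (6), $J_\infty\ge J^*$. The bound on $L$ follows from (1) and (5). □

### 1.3. Proof of Theorem 3

In this proof the constants $C$ depend on the parameters of Example 1, and $m$ is large.

**Regularity.** The matrix $\Sigma$ is diagonal. The first coordinate contributes to $x_1'x_2$ a term with second moment one. Given the regimes, the other coordinates contribute a sum of independent centred variables with bounded fourth moments. That sum has fourth moment $O(m^2)$. Markov's inequality gives $P[|x_1'x_2|>\delta m]=O(m^{-2})$, which implies (R1).

For $k=0,1$, let $m_k$ be the number of observations in regime $k$. Let $X_k$ be the $m_k\times n_k$ matrix of their vectors $Z^{(k)}$. Let $\mathcal E$ be the event that

- no jump occurs;
- the singular values of $[\mathbf 1,X_0]$ and $[\mathbf 1,X_1]$ lie in $[\sqrt m/C,C\sqrt m]$;
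- the matrix of the noise vectors $Z$ has norm at most $C\sqrt m$.

Since $c_1<p$ and $c_0<1-p$, binomial concentration and Lemma 6 give $P[\mathcal E^c]\le e^{-m/C}$.

Let $\tilde A$ be as in Lemma 4, and let $\tilde A^0$ be the same matrix without jumps and without the noise $Z/m$. Its quadratic form at a vector with blocks $(a,b,u_1,u_0)$ is

$$\frac1m\Big|(a+b)\mathbf 1+\frac{X_1u_1}{\sqrt p}\Big|^2+\frac1m\Big|a\mathbf 1+\frac{X_0u_0}{\sqrt{1-p}}\Big|^2.$$

On $\mathcal E$ the eigenvalues of $\tilde A^0$ therefore lie in $[1/C,C]$, and $\|\tilde A-\tilde A^0\|\le C/m$. The linear map from $(1,R_i')'$ to $z_i$ and its inverse have bounded norms, so (R2) follows.

**Limits in probability.** On $\mathcal E$ we have $\|\tilde A^{-1}-(\tilde A^0)^{-1}\|\le C/m$. We may thus compute $\hat\tau$ and $v$ from the data without jumps and noise.

For these data the regression of Lemma 4 splits by regime. Regime $1$ is fitted exactly, with coefficient $1$ on the first asset and $0$ on the next $n_1$ assets. Regime $0$ gives the coefficients $\sqrt{1-p}\,X_0^+\mathbf 1$, where $X_0^+=(X_0'X_0)^{-1}X_0'$. If $c_0=0$, this block is absent and the residual sum of squares is $m_0$.

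By rotation invariance we may replace $\mathbf 1$ by $\sqrt{m_0}\,g/|g|$, with $g$ an independent standard Gaussian vector. Chebyshev's inequality, conditional on $X_0$, shows that the residual sum of squares is $m_0-n_0+o_P(m)$ and that

$$|X_0^+\mathbf 1|^2=\operatorname{tr}(X_0'X_0)^{-1}+o_P(1).$$

Given $m_0$, each diagonal entry of $(X_0'X_0)^{-1}$ is distributed as $1/\chi^2_{m_0-n_0+1}$. So the trace tends to $c_0T_1$ in probability. By Lemma 4, in probability,

$$\hat\tau\to T_1,\qquad v_1\to T_1,\qquad\sum_{j\ge2}v_j^2\to T_1^3(1-p)c_0.\tag{A12}$$

**Expectations.** We have $\hat\tau^2+|v|^2\le\|\tilde A^{-1}\|^2$, which is bounded on $\mathcal E$. Since $P[\mathcal E^c]$ is exponentially small, uniform integrability follows once we show $E\|\tilde A^{-1}\|^4\le m^C$.

Delete the eight observations with the largest $|\Delta_i|$, breaking ties by index. Let $\hat\mu_*$ and $S_*$ be the mean and the covariance matrix, with divisor $m-8$, of the remaining ones. Monotonicity of the matrix inverse and Lemma 4 give

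$$\|\tilde A^{-1}\|\le2\big(1+(1+|\hat\mu_*|^2)\operatorname{tr}S_*^{-1}\big).$$

A jump remains with probability at most $m^9e^{-9m}$, and its sixteenth power is $\sigma^{16}e^{8m}$. Thus $E|\hat\mu_*|^{16}\le m^C$.

Further, $(S_*^{-1})_{jj}=(m-8)/d_j^2$, where $d_j$ is the distance of the $j$-th data column from the span of $\mathbf 1$ and the other columns. Condition on everything except the noise in that column. Then $m^2d_j^2$ is non-central chi-squared with $m-8-n$ degrees of freedom, so it stochastically dominates the central variable. Hence $E(\operatorname{tr}S_*^{-1})^8\le m^C$, and the Cauchy–Schwarz inequality gives the required bound.

Finally, $\Sigma_{11}\to p^2/\theta^2$, and the only non-zero entry of $\Sigma^{-1}\mu$ tends to $\theta^2/p$. Inserting (A12) into (1) gives both limits. □

### 1.4. Proof of Corollary 1

The lower bounds are (5) and Theorem 2.

If $c<c_*$, take $p=c_*$, $c_1=c$ and $c_0=0$ in Theorem 3. Then $T_1=1+\theta^2$ and $T_1p=\theta^2$, so $B\to0$ and $J\to0$.

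If $c\ge c_*$, take $p=c-r^*/T$. Since $r^*\le D/(1+\theta^2)=T(c-c_*)$, we have $p\in[c_*,c]$. Let $c_1\uparrow p$. Then

$$T_1\to T,\qquad T_1p\to T-1-r^*,\qquad T_1c_0\to r^*,\qquad T_1(1-p)\to1+r^*.$$

The two limits in Theorem 3 therefore tend to $D$ and $J^*$ simultaneously.

Gaussian sequences are regular, so they satisfy $\liminf J\ge J^*$. By (2) they also satisfy $\lim B=cT(1+\theta^2)>D$. This proves the strict inequality. □

### 1.5. Proof of Corollary 2

Under (i) we have $D=J^*=0$. Appendix 1.4 gives (ii) directly if $c<c_*$, and by a diagonal argument if $c=c_*$. By (1) and $B\ge0$, (ii) implies (iii). By (5), (iii) implies $D=0$, which is (i).

Suppose $J\to0$. Then $B\to0$ by (4). Choose $b=\Sigma^{-1}\mu/(1+\theta_m^2)$, so that

$$1-b'R_1=\frac M{1+\theta_m^2},\qquad\int_0^1Q_b(u)\,du=\frac1{1+\theta_m^2}.$$

The left side of (3) tends to $1+\theta^2$, which forces $\int_0^{n/m}Q_b(u)\,du\to0$. If $P[|M|\le\delta]\le c'<c$ along a subsequence, this integral would be at least $(n/m-c')\delta^2/(1+\theta_m^2)^2$ there. This is a contradiction. □

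## 2. Auxiliary Results

The first lemma is the regression form of the sample portfolio, see [11] and Pav [16]. It follows by inverting a block matrix with respect to each of its two diagonal blocks.

**Lemma 4.** *Let $S=\frac{m-1}m\hat\Sigma$, $v=S^{-1}\hat\mu$ and $\hat\tau=1+\hat\mu'v=1+\frac m{m-1}\hat\theta^2$. Then*

$$\tilde A=\frac1m\sum_i\begin{pmatrix}1\\R_i\end{pmatrix}\begin{pmatrix}1\\R_i\end{pmatrix}'\quad\text{satisfies}\quad\tilde A^{-1}=\begin{pmatrix}\hat\tau&-v'\\-v&S^{-1}\end{pmatrix}.$$

*If $\hat b$ minimizes $\sum_i(1-b'R_i)^2$, then the minimum equals $m/\hat\tau$, and $v=\hat\tau\hat b$.*

For i.i.d. vectors $z_1,\dots,z_m$ and $t>0$, put

$$A=\frac1m\sum_iz_iz_i',\qquad G=(A+tI)^{-1}.$$

Let $G_1$, $G_2$ and $G_{12}$ be defined like $G$, with the indicated observations omitted and the divisor $m$ unchanged. Set

$$H_{ij}=\frac{z_i'Gz_j}m,\qquad h_i=H_{ii},\qquad s_i=1-h_i,\qquad\beta_i=\frac{|Gz_i|^2}m,$$

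$$\varsigma_i=\Big(1+\frac{z_i'G_{12}z_i}m\Big)^{-1}\ \ (i=1,2),\qquad\rho=\sqrt{\varsigma_1\varsigma_2}\,\frac{z_1'G_{12}z_2}m.$$

Then $0\preceq H\preceq I$ and $|\rho|<1$. Parts (iii) and (iv) of the next lemma are the kernel argument of [12,13].

**Lemma 5.**

*(i) $s_1=(1+z_1'G_1z_1/m)^{-1}$, $Gz_1=s_1G_1z_1$ and $\beta_1/s_1\le\|G_1\|\le1/t$.*

*(ii) $\sum_{j\ne1}H_{1j}^2=h_1s_1-t\beta_1$.*

*(iii) $\varsigma_i=(1-\rho^2)s_i$ and $H_{12}=\sqrt{\varsigma_1\varsigma_2}\,\rho/(1-\rho^2)$. In particular, $H_{12}^2=\rho^2s_1s_2$.*

*(iv) If $\psi_i=\psi(z_i;z_3,\dots,z_m)$, $i=1,2$, are square integrable, then $E[\rho^k\psi_1\psi_2]\ge0$ for every integer $k\ge1$.*

*Proof.* The identities in (i) are the Sherman–Morrison formula, and $\beta_1/s_1=s_1|G_1z_1|^2/m\le h_1\|G_1\|$. For (ii), note that $(H^2)_{11}=z_1'GAGz_1/m=h_1-t\beta_1$.

By the Woodbury formula, the upper left $2\times2$ block of $I-H$ is the inverse of $I+(z_i'G_{12}z_j/m)_{i,j\le2}$. This gives (iii).

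For (iv), write $\rho=u_1'u_2$ with $u_i=\sqrt{\varsigma_i/m}\,G_{12}^{1/2}z_i$. Conditionally on $z_3,\dots,z_m$, the expectation equals $|E[\psi_1u_1^{\otimes k}\mid z_3,\dots,z_m]|^2$. □

We use two further published results.

- The Efron–Stein inequality ([17], Theorem 3.1). For a square integrable function $F$ of independent variables, $\operatorname{Var}F\le\sum_jE(F-F_j)^2$ whenever $F_j$ does not depend on the $j$-th variable.
- The Gaussian singular value bound ([18], Theorem II.13). The singular values of a $k\times d$ standard Gaussian matrix, $k\ge d$, lie in $[\sqrt k-\sqrt d-x,\sqrt k+\sqrt d+x]$ with probability at least $1-2e^{-x^2/2}$.

**Lemma 6.** *Let $X$ be a $k\times d$ standard Gaussian matrix with $d\le(1-\delta)k$. Let $a\in\mathbb R^k$ be deterministic with $\delta k\le|a|^2\le k/\delta$. There is $C=C(\delta)$ such that, for large $k$, the singular values of $[a,X]$ lie in $[\sqrt k/C,C\sqrt k]$ with probability at least $1-e^{-k/C}$.*

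*Proof.* Rotate $a$ onto the first coordinate axis. Apply the singular value bound to $X$ and to its last $k-1$ rows. With the stated probability, $\|X\|\le C\sqrt k$ and $\sqrt k|u|\le C|u_0a+Xu|$ for all $u_0$ and $u$. Then also $|u_0||a|\le|u_0a+Xu|+\|X\||u|\le C|u_0a+Xu|$. □

To verify (R2) in Remark 1, keep only the observations with $W_i\in[\delta,1/\delta]$, where $\delta$ is so small that this event has probability greater than $c$. For these observations,

$$\sum_i(u_0+\sqrt{W_i}Z_i'u)^2\ge\delta\sum_i(u_0W_i^{-1/2}+Z_i'u)^2,$$

and Lemma 6 applies conditionally on the $W_i$. Condition (R1) holds because $W_1W_2(Z_1'Z_2)^2/n$ is uniformly integrable.
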